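# Oracle Optimality in Parametric Empirical Bayes Model Selection - A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mukhopadhyay and Ghosh (2003) showed that, for nested orthogonal models fitted by least squares, the Bayes rule for prediction loss is asymptotically as good as an oracle which knows the true dimension. We prove this from one comparison of risks and one Gaussian integral. The proof has no cases and allows any number of models. It also shows that the excess risk has a bounded exponential moment. Short additional arguments cover an estimated hyperparameter, AIC and shrinkage estimates.

## 1 Introduction

This note concerns the main theorem of Mukhopadhyay and Ghosh (2003), referred to below as [10]. They study nested orthogonal models in the Parametric Empirical Bayes (PEB) setting of George and Foster (2000). Their Theorem 5.3 says that the posterior predictive loss of the Bayes rule, divided by that of an oracle, tends to one almost surely as the true dimension grows.

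The proof in [10] has three preparatory parts. The Bayes rule is identified as a posterior quantile. The risk of every model is approximated uniformly by a nonrandom function. The posterior is shown to concentrate near the true dimension, using the strong law and two inequalities for the penalty coefficient. These parts are then combined case by case. We know of no other proof. The survey by Dutta, Bogdan and Ghosh (2015, Section 2.5) reports the result without one. We have not seen the thesis of Mukhopadhyay (2000), from which [10] is drawn.

Our contribution is a proof that needs none of the three parts. It does not locate either the Bayes model or the oracle. The definition of a Bayes rule bounds the excess risk by a posterior average, and an exponential moment of that average is bounded by a geometric series.

The tools are standard. The first step is the comparison used for plug-in classifiers, see Devroye, Györfi and Lugosi (1996, Theorem 2.2). Controlling a posterior through square roots of likelihood ratios is a classical device, see Le Cam (1973), Walker (2004) and Birgé (2014, Section 2). The closest argument to our second step is that of Golubev and Spokoiny (2009, Theorem 2.1), who sum exponential moments over a discrete parameter set. We borrow these ideas but assume no result from these papers or from [10].

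Section 2 sets out the problem, and Section 3 contains the whole proof of the main theorem. The later sections recover the companion results of [10]. Section 4 gives the form of the Bayes rule and the limit of the oracle. Section 5 treats unknown $c$, shrinkage estimates and AIC.

## 2 The PEB Model and the Oracle

We observe $Y_{ij}=\beta_i+\epsilon_{ij}$ for $1\le i\le p$ and $1\le j\le r$. The errors are i.i.d. normal with known variance, scaled to one. Under $M_k$, $1\le k\le p$, the coefficients $\beta_1,\dots,\beta_k$ are i.i.d. $N(0,c)$, independent of the errors, and the other coefficients vanish. As in [10], $r$ and $c>0$ are fixed and the prior on $k$ is uniform. We write $m$ for the true dimension, which is $q_0$ in [10], and $E$ for expectation under $M_m$. Put

$$g=rc,\qquad a=\frac{g}{1+g},\qquad Z_i=\sqrt r\,\bar Y_i,\qquad S_q=\sum_{i\le q}Z_i^2 .$$

The $Z_i$ are sufficient. Under $M_k$ they are independent centered normals, with variance $1+g$ for $i\le k$ and variance $1$ for $i>k$. Let $L_k$ be the likelihood ratio of $M_k$ to $M_m$, so that $L_m=1$. The posterior probability of $M_k$ is

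$$w_k=\frac{L_k}{L_1+\dots+L_p}.$$

Selecting $M_q$ means estimating $\beta_i$ by $\bar Y_i$ for $i\le q$ and by zero for $i>q$. The loss is the sum of squared errors. Let $R_k(q)$ be $r$ times its conditional expectation given the data and $M_k$. Under this conditioning $\sqrt r\beta_i$ is $N(aZ_i,a)$ for $i\le k$. Hence, with $q\wedge k=\min(q,k)$,

$$R_k(q)=ak+\sum_{i}Z_i^2\big(1_{\{i\le q\}}-a1_{\{i\le k\}}\big)^2=ak+a^2S_k+S_q-2aS_{q\wedge k}. \tag{1}$$

The *Bayes rule* $q_c$ minimizes $\sum_k w_kR_k(q)$ over $1\le q\le p$, and the *oracle* minimizes $R_m(q)$. Ties may be broken in any measurable way. Define the excess risk and the risk ratio by

$$D(q)=R_m(q)-\min_{q'}R_m(q'),\qquad \rho(q)=\frac{R_m(q)}{\min_{q'}R_m(q')}.$$

The function $A(q)$ of [10] is $R_m(q)/(rm)$, so their Theorem 5.3 asserts that $\rho(q_c)\to1$ a.s. as $m\to\infty$. Since $R_m\ge am$ by (1),

$$1\le\rho(q)\le 1+\frac{D(q)}{am}. \tag{2}$$

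The law of the data changes with $m$, so almost sure statements need a convention. For each $m$ take an infinite sequence of rows $i=1,2,\dots$ generated under $M_m$, and let the problem with $p$ models use the first $p$ rows. The sequences for different $m$ may depend on one another in any way. Note that $S_k$ and $L_k$ do not depend on $p$.

## 3 Asymptotic Optimality of the Bayes Rule

**Theorem 3.1.** *There are constants $t>0$ and $K<\infty$, depending only on $rc$, such that*

$$E\sup_{p\ge m}e^{tD(q_c)/2}\le K\quad\text{for all } m .$$

*Almost surely, $\rho(q_c)=1+O(m^{-1}\log m)$ as $m\to\infty$, uniformly in $p\ge m$. In particular $\rho(q_c)\to1$ a.s.*

The only distributional calculation is the following.

**Proposition 3.1.** *For $0\le t\le 1/4$ and all $k,m\ge1$,*

$$E\big\{L_k^{1/2}e^{t|S_k-S_m|}\big\}=h(t)^{|k-m|},\qquad h(t)=\frac{(1-a)^{1/4}}{(1-a/2-2t)^{1/2}} .$$

*Moreover $h(t)<1$ for all sufficiently small $t\ge0$.*

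**Proof of Theorem 3.1.** By (1), $R_m(q)-R_k(q)$ equals $2a(S_{q\wedge k}-S_{q\wedge m})$ plus a term free of $q$. For every $q$, the difference $S_{q\wedge k}-S_{q\wedge m}$ lies between $0$ and $S_k-S_m$. As $a<1$, it follows that for every $q$,

$$R_m(q_c)-R_m(q)\le R_k(q_c)-R_k(q)+2|S_k-S_m| .$$

Average over $k$ with weights $w_k$. The average of $R_k(q_c)-R_k(q)$ is at most zero by the definition of $q_c$. Therefore

$$D(q_c)\le2\sum_{k\le p} w_k|S_k-S_m|. \tag{3}$$

Fix $t\in(0,1/4]$ with $h(t)<1$. We have $w_k\le\min(1,L_k)\le L_k^{1/2}$, so (3) and Jensen's inequality give

$$e^{tD(q_c)/2}\le\sum_{k\le p}w_ke^{t|S_k-S_m|}\le\sum_{k=1}^{\infty}L_k^{1/2}e^{t|S_k-S_m|}. \tag{4}$$

The last sum does not involve $p$. By Proposition 3.1 its expectation is at most

$$K=\sum_{j=-\infty}^{\infty}h(t)^{|j|}<\infty .$$

By Markov's inequality the sum exceeds $m^2$ with probability at most $K/m^2$. By the Borel-Cantelli lemma, almost surely $D(q_c)\le(4/t)\log m$ for all large $m$ and all $p\ge m$. Now apply (2). ∎

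**Proof of Proposition 3.1.** Let $\phi_v$ be the $N(0,v)$ density. The models $M_k$ and $M_m$ differ in $|k-m|$ coordinates. In each of these, one model has density $\phi_1$ and the other has $\phi_{1+g}$. Also $|S_k-S_m|$ is the sum of $Z_i^2$ over these coordinates. By independence, the expectation is the $|k-m|$th power of

$$\int e^{tz^2}\sqrt{\phi_1(z)\phi_{1+g}(z)}\,dz=\frac{(1-a)^{1/4}}{\sqrt{2\pi}}\int e^{-(1-a/2-2t)z^2/2}\,dz=h(t),$$

where we used $1/(1+g)=1-a$. Finally, $h$ is continuous, and $h(0)<1$ because $1-a<(1-a/2)^2$. ∎

**Remark 3.1.** The prior on $k$ need not be uniform. For a prior $\pi$ with $\pi(m)>0$, let $\Gamma=\max_k\pi(k)/\pi(m)$. Then $w_k\le(\Gamma L_k)^{1/2}$, and the same proof gives, almost surely, $D(q_c)\le(4\log m+\log\Gamma)/t$ for large $m$. So $\rho(q_c)\to1$ a.s. whenever $\log\Gamma=o(m)$.

## 4 Form of the Bayes Rule and Limit of the Oracle

Theorems 5.1 and 5.2 of [10] were not needed above, but they are of interest in themselves and can be read off from (1). The first proof below is essentially the one in [10]. See also Barbieri and Berger (2004).

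**Theorem 4.1.** *The smallest $q$ with $w_1+\dots+w_q\ge(g-1)/(2g)$ is a Bayes rule. In particular $M_1$ is a Bayes choice if $g\le1$. An oracle is $q^*=1$ if $g<1$ and $q^*=m$ if $g\ge1$.*

**Proof.** By (1),

$$R_k(q+1)-R_k(q)=Z_{q+1}^2\big(1-2a1_{\{k>q\}}\big). \tag{5}$$

The posterior average of (5) is $Z_{q+1}^2(1-2a\sum_{k>q}w_k)$. This is nonnegative when $w_1+\dots+w_q\ge1-1/(2a)=(g-1)/(2g)$, and nonpositive otherwise. That gives the Bayes rule. For the oracle, take $k=m$ in (5) and note that $1-2a$ has the sign of $1-g$. ∎

The nonrandom approximation used in [10] is $B(q)=EA(q)$. By (1),

$$rmB(q)=gm+(1-g)q\quad(q\le m),\qquad rmB(q)=q\quad(q\ge m). \tag{6}$$

**Theorem 4.2.** *For each fixed $C\ge1$, $\max_{q\le Cm}|A(q)-B(q)|\to0$ a.s. With no restriction on $p\ge m$, both $\min_qA(q)$ and $\min_qB(q)$ tend to $\min(c,1/r)$ a.s., so their ratio tends to one.*

**Proof.** The variable $T_n=S_n-ES_n$ is a sum of independent centered terms with bounded fourth moments. So $ET_n^4=O(n^2)$ uniformly in $m$. For each $\epsilon>0$, Doob's maximal inequality gives

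$$P\Big(\max_{q\le Cm}|T_q|>\epsilon m\Big)=O(m^{-2}).$$

Hence $\max_{q\le Cm}|T_q|=o(m)$ a.s. By (1), $rm\{A(q)-B(q)\}=a^2T_m+T_q-2aT_{q\wedge m}$, and the first claim follows. By Theorem 4.1 and (6), $A$ and $B$ are both minimized at $q^*\le m$, and $B(q^*)\to\min(c,1/r)$. This gives the second claim. ∎

**Remark 4.1.** Theorem 5.2 of [10] states the first claim with the maximum taken over all $q\le p$. This is correct under assumption A1 of their Section 4, which says that $p=O(m)$. Some restriction on $p$ is necessary. If $p=m+m^2$, the values of $A-B$ at $p$ and at $m$ differ by $(\chi^2_{m^2}-m^2)/(rm)$, whose law tends to $N(0,2/r^2)$. Theorem 3.1 avoids this approximation and holds for all $p$.

## 5 Unknown $c$, Shrinkage Estimates and AIC

Let $\hat c\ge0$ be any estimate of $c$, possibly based on the same data. A hat on a quantity means that $c$ is replaced by $\hat c$, and $q_{\hat c}$ denotes the resulting Bayes rule.

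**Theorem 5.1.** *Suppose $\hat c\to c$ a.s., or in probability, along a sequence of pairs $(m,p)$ with $m\to\infty$. Then $\rho(q_{\hat c})\to1$ in the same sense.*

**Proof.** Choose $s\in(0,1/8]$ with $e^sh(2s)<1$. Let $G$ be the event that $|\hat a-a|$ and $|\log(1-\hat a)-\log(1-a)|$ are both at most $4s$. Then $1_G\to1$ in the assumed sense. Since

$$2\log L_k=a(S_k-S_m)+(k-m)\log(1-a),$$

we have $\hat L_k^{1/2}\le L_k^{1/2}e^{s|S_k-S_m|+s|k-m|}$ on $G$.

Let $v_1,\dots,v_p$ be any random probability weights with $v_k\le\hat L_k^{1/2}$, and put $V=\sum_kv_k|S_k-S_m|$. As in (4),

$$1_G\,e^{sV}\le\sum_{k=1}^\infty L_k^{1/2}e^{2s|S_k-S_m|+s|k-m|}.$$

The right side does not involve $p$. Its expectation is $\sum_k\{e^sh(2s)\}^{|k-m|}$, which is bounded in $m$. By Markov's inequality and the Borel-Cantelli lemma,

$$1_GV=O(\log m)\quad\text{a.s., uniformly in } p. \tag{7}$$

Now take $v_k=\hat w_k$. Inequality (3) is algebraic, so it also holds with $\hat c$ in place of $c$. By (1), $R_m(q)-\hat R_m(q)$ equals $2(\hat a-a)S_{q\wedge m}$ plus a term free of $q$. Hence

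$$D(q_{\hat c})\le2V+2|\hat a-a|S_m .$$

The first form of (1) gives both $R_m\ge am$ and $R_m\ge\min(a,1-a)^2S_m$. Therefore

$$0\le\rho(q_{\hat c})-1\le\frac{2V}{am}+\frac{2|\hat a-a|}{\min(a,1-a)^2}\to0 .\qquad ∎$$

**Remark 5.1.** Suppose the selected coefficients are estimated by $\hat a\bar Y_i$ instead of $\bar Y_i$. The risk (1) under $M_m$ becomes

$$am+\sum_iZ_i^2\big(\hat a1_{\{i\le q\}}-a1_{\{i\le m\}}\big)^2\le am+(\hat a-a)^2S_m+|S_q-S_m| .$$

The oracle value is now $am$, attained at $\hat a=a$ and $q=m$. The proof of Theorem 4.2 shows that $S_m/m\to1+g$ a.s. So, for consistent $\hat c$, a rule attains the oracle as soon as $|S_q-S_m|=o(m)$.

If $q$ is a median of $\hat w$, at least half the weight lies on indices $k$ with $|S_k-S_m|\ge|S_q-S_m|$. Then $|S_q-S_m|\le2V$ for $v=\hat w$. If $q$ is a mode of $\hat w$, which is the rule $\Lambda_\pi$ of [10], then $\hat L_q\ge1$. We may then take $v$ to be the point mass at $q$, so that $|S_q-S_m|=V$. By (7), both rules attain the oracle.

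The AIC of Akaike (1973) selects a maximizer $q_A$ of $S_q-2q$ over $1\le q\le p$.

**Theorem 5.2.** *Theorem 3.1 holds with $q_A$ in place of $q_c$, with different constants.*

**Proof.** By (5), $D(q)\le|S_q-S_{q^*}|$. If $g\le1$, then also $D(q)=0$ for all $q\le q^*$. Let $J$ be the set of all positive integers if $g>1$, and the set of integers $q\ge q^*$ if $g\le1$. Since $S_{q_A}-2q_A\ge S_{q^*}-2q^*$, for any $t,u>0$ we have

$$e^{tD(q_A)}\le\sum_{q\in J}\exp\big\{t|S_q-S_{q^*}|+u\big(S_q-S_{q^*}-2(q-q^*)\big)\big\}. \tag{8}$$

If $q_A\notin J$, the left side of (8) equals one, as does the term $q=q^*$.

The function $u\mapsto Ee^{u(Z_i^2-2)}$ equals one at $u=0$ and has derivative $\operatorname{Var}Z_i-2$ there. This derivative is negative for $i>q^*$. When $g>1$ it is positive for $i\le q^*$. Only two variances occur. So we can choose $u>0$, and then $t>0$ and $\gamma<1$, all depending only on $g$, such that

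$$Ee^{tZ_i^2+u(Z_i^2-2)}\le\gamma\quad(i>q^*),\qquad Ee^{tZ_i^2-u(Z_i^2-2)}\le\gamma\quad(i\le q^*,\ g>1).$$

By independence, the $q$th term of (8) has expectation at most $\gamma^{|q-q^*|}$. The sum does not involve $p$ and has expectation at most $(1+\gamma)/(1-\gamma)$. Markov's inequality, the Borel-Cantelli lemma and (2) finish the proof as before. ∎

## 6 Discussion

In [10] the risks of the Bayes rule and of the oracle are shown separately to have the same limit. That requires knowing where each minimum lies, which depends on whether $rc$ is below or above one. Inequality (3) compares the two risks directly, so this distinction never arises in Section 3. The boundary value $rc=1$ is covered along with the others.

The direct comparison also gives more information. The oracle risk is of order $m$, while the expected excess risks of the Bayes rule and of AIC are bounded uniformly in $m$ and $p$. The constants depend on $rc$, and we make no claim for sequences in which $c$ varies with $m$.
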